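# The Exact Regret Exponent of Thompson Sampling for Combinatorial Multi-armed Bandit with Dependent Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the regret of combinatorial Thompson sampling (CTS) with Beta posteriors grows when the base arms are dependent and possibly probabilistically triggered. To every joint law of the feedback we attach a hypercontractivity constant $\Lambda\ge1$. For every Lipschitz reward the regret is $O(\log T+T^{1-1/\Lambda})$, and fixed instances with affine rewards come arbitrarily close to this exponent. A one-sided constant plays the same role for monotone rewards, so negative association suffices for logarithmic regret. Tempering the posterior gives logarithmic regret for all Lipschitz rewards exactly when the temperature is at least $\Lambda$. We also show that, for additive rewards on any action family other than a matroid, two arbitrarily weakly correlated arms can cause polynomial regret.

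## 1 INTRODUCTION

In the multi-armed bandit (MAB) problem, a learner repeatedly chooses among arms with unknown reward distributions and is compared with the best fixed arm. Logarithmic regret is the best one can hope for in general [1]. Thompson sampling, which acts optimally for a random draw from the posterior, attains this order [2, 3].

In the combinatorial MAB (CMAB), the learner chooses a *super arm* and observes several *base arms* at once. In the version with probabilistically triggered arms, the observed set is random [4, 5]. Outcomes observed in the same round are often dependent, since links share congestion and recommended items share a user. Upper confidence bound policies treat each base arm separately, and their logarithmic guarantees do not require independence [4, 6].

The theory of combinatorial Thompson sampling (CTS) with Beta posteriors is different. Logarithmic regret is proved in [7] for Lipschitz rewards and mutually independent outcomes. It is extended to probabilistic triggering in [8], again under independence. The assumption is removed in [7] for matroids with additive rewards, and the analysis of CTS under correlated outcomes is posed there as a question. In [9], correlated outcomes are handled by a different algorithm, which draws Gaussian samples with inflated variance. That paper lists the analysis of the Beta algorithm without independence as an open problem.

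Several other works are related. For independent arms, the regret of CTS can be exponential in the dimension, although it remains logarithmic in the horizon [10]. Gaussian variants avoid this [11, 12]. Interacting arms are studied in [13] for variable selection under an identifiability condition. Correlated priors with independent noise are studied under Bayesian regret in [14]. For the classical MAB, it is shown in [15] by a change of measure that misspecified noise can give optimized policies polynomial regret, and our lower bounds follow that template. To our knowledge, no earlier work identifies which dependence CTS tolerates, or what regret it suffers otherwise.

In this work we answer the question of [7, 9] as follows.

- For every unbiased feedback law, the supremum over Lipschitz rewards of the regret exponent of CTS is exactly $1-1/\Lambda$, where $\Lambda$ is the best constant in a generalized Hölder inequality. For monotone rewards it is $1-1/\Lambda^{\downarrow}$, where $\Lambda^{\downarrow}$ is a one-sided version of $\Lambda$.
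- We obtain necessary and sufficient conditions for logarithmic regret, and the exact amount of tempering that restores it.
- We prove the converse of the matroid theorem in [7].

Our lower bounds hold on fixed instances, for all large horizons. The starting point of the analysis is the main idea of [8], which builds on [7]: when the posterior sample is pessimistic, there is a set of base arms such that correcting their samples forces the oracle to try all of them.

Section 2 describes the model and Section 3 the algorithm. Section 4 contains the results and their main proofs. Section 5 gives examples, and Section 6 concludes. The lemmas are proved in the supplemental document.

## 2 PROBLEM FORMULATION

There are $m$ base arms, indexed by $[m]$, and a finite set $\mathcal I$ of super arms. Round $t$ proceeds as follows.

- The learner chooses $S(t)\in\mathcal I$.
- The environment draws an outcome vector $X(t)\in[0,1]^m$ and a set of triggered arms. Their joint law depends only on $S(t)$.
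- The learner sees the outcomes of the triggered arms.

CTS rounds each observed $X_i(t)$ to a bit with mean $X_i(t)$, using independent coins. We include this step in the feedback. Thus the feedback is a vector $F(t)\in\{0,1,\bot\}^m$, where $\bot$ marks an arm that was not triggered. Let $P_S$ be its law when $S$ is chosen. We call $(P_S)_{S\in\mathcal I}$ the *feedback structure*. In the case *without triggering*, $S$ is a subset of $[m]$ and exactly the arms in $S$ are observed.

Following [8], let $p_i^S:=P_S(F_i\ne\bot)$, and let $\tilde S:=\{i:p_i^S>0\}$ be the triggering set of $S$, which may be empty. We discard arms that lie in no triggering set. Let
$$p_i:=\min_{S:i\in\tilde S}p_i^S,\qquad p^*:=\min_ip_i,\qquad \tilde K:=\max_S|\tilde S|.$$
We replace independence by the requirement that each arm is observed without bias.

**Assumption 1.** There is $\mu\in(0,1)^m$ such that $P_S(F_i=1\mid F_i\neq\bot)=\mu_i$ whenever $i\in\tilde S$.

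This holds for every joint law of the outcomes with means in $(0,1)$ if the triggered set is independent of the outcomes. Under Assumption 1, the successive observations of any one arm $i$ are i.i.d. Bernoulli$(\mu_i)$.

The expected reward of $S$ is $r(S,\mu)$, where the function $r$ is known.

**Assumption 2.** There is $L>0$ such that $|r(S,\theta)-r(S,\theta')|\le L\|\theta_{\tilde S}-\theta'_{\tilde S}\|_1$ for all $S\in\mathcal I$ and $\theta,\theta'\in[0,1]^m$.

We call $r$ *monotone* if every $r(S,\cdot)$ is nondecreasing in each coordinate. Our lower bounds use only affine rewards, whose expectations are determined by $\mu$ under any dependence.

Let $V(\theta):=\max_Sr(S,\theta)$, and fix an optimal super arm $S^*$. The gap of $S$ is $\Delta_S:=V(\mu)-r(S,\mu)$. We assume that some gap is positive, and write $\Delta_{\min}$ and $\Delta_{\max}$ for the smallest and largest positive gaps. Let $\Delta_i$ be the smallest positive gap among super arms with $i\in\tilde S$, or $\infty$ if there is none. The regret is
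$$\mathrm{Reg}(T):=\mathbb E\Big[\sum_{t=1}^T\Delta_{S(t)}\Big].$$
The *regret exponent* of an instance is $\limsup_{T\to\infty}\log(1+\mathrm{Reg}(T))/\log T$.

## 3 THE LEARNING ALGORITHM

The learner has an exact oracle, which returns a maximizer of $r(\cdot,\theta)$. We study CTS with a temperature $\tau\ge1$. The choice $\tau=1$ is the algorithm of [7, 8].

**Algorithm 1: CTS with temperature $\tau$.**

1. Set $a_i=b_i=1$ for all $i\in[m]$.
2. For $t=1,2,\ldots$:
   - Draw $\theta_i(t)\sim\mathrm{Beta}(a_i,b_i)$ independently for all $i$.
   - Play $S(t)=\mathrm{Oracle}(\theta(t))$ and receive $F(t)$.
   - For each $i$ with $F_i(t)\ne\bot$, add $F_i(t)/\tau$ to $a_i$ and $(1-F_i(t))/\tau$ to $b_i$.

## 4 REGRET ANALYSIS

### 4.1 Main Theorems

For $z\in[0,1]$, define the likelihood ratio of arm $i$ by
$$\ell_i^z(1):=\frac z{\mu_i},\qquad \ell_i^z(0):=\frac{1-z}{1-\mu_i},\qquad \ell_i^z(\bot):=1 .$$
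For $A,B\in\mathcal I$, let $\lambda(A,B)$ be the smallest $\lambda\ge1$ such that
$$\mathbb E_{P_A}\prod_{i\in\tilde A\setminus\tilde B}\ell_i^{z_i}(F_i)^{1/\lambda}\le1\qquad\text{for all }z\in[0,1]^m. \tag{1}$$
Define $\lambda^\downarrow(A,B)$ in the same way, requiring (1) only for $z\le\mu$ coordinatewise. Set
$$\Lambda:=\max_{A,B}\lambda(A,B),\qquad\Lambda^\downarrow:=\max_{A,B}\lambda^\downarrow(A,B).$$

Each $\ell_i^{z_i}(F_i)$ has mean one, so Hölder's inequality gives
$$1\le\Lambda^\downarrow\le\Lambda\le K_0:=\max\{1,\max_{A,B}|\tilde A\setminus\tilde B|\}.$$
By Jensen's inequality, (1) remains true when $\lambda$ is increased. Without triggering, (1) is the hypercontractive inequality $\mathbb E\prod_if_i(F_i)\le\prod_i\|f_i\|_\lambda$ for nonnegative $f_i$ [16, 17]. The constants $\Lambda$ and $\Lambda^\downarrow$ do not depend on the reward.

**Theorem 1.** *Under Assumptions 1 and 2, there are $C<\infty$ and $\kappa>0$, depending on the instance and on $\tau$, such that for all $T\ge2$,*
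$$\mathrm{Reg}(T)\le\sum_{i=1}^m\frac{64\,\tau L^2\tilde K\log T}{p_i\Delta_i}+C\,T^{(1-\tau/\Lambda-\kappa)_+}.$$
*If $r$ is monotone, $\Lambda$ can be replaced by $\Lambda^\downarrow$. In all cases, $\sum_{t\le T}\Delta_{S(t)}=O(\log T)$ almost surely.*

**Theorem 2.** *Fix a feedback structure satisfying Assumption 1, and let $\tau<\lambda<\Lambda$. There is an affine reward with a unique optimal super arm such that*
$$\mathrm{Reg}(T)\ge T^{1-\tau/\lambda}\qquad\text{for all sufficiently large }T.$$
*If $\lambda<\Lambda^\downarrow$, the reward can also be taken monotone.*

Thus, for every feedback structure, the supremum of the regret exponent is exactly $(1-\tau/\Lambda)_+$ over Lipschitz rewards, and exactly $(1-\tau/\Lambda^\downarrow)_+$ over monotone Lipschitz rewards. The almost sure bound shows that polynomial regret comes from rare runs.

**Corollary 1.** *The regret is $O(\log T)$ for all Lipschitz rewards if and only if $\tau\ge\Lambda$. It is $O(\log T)$ for all monotone Lipschitz rewards if and only if $\tau\ge\Lambda^\downarrow$. Without triggering, the following also hold.*

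*(a) $\Lambda=1$ if and only if the bits $(F_i)_{i\in A\setminus B}$ are mutually independent under $P_A$ for all $A,B$.*

*(b) $\Lambda^\downarrow=1$ if and only if, for all $A,B$ and $y\in[0,1]^m$,*
$$\mathbb E\prod_{i\in A\setminus B}(1-y_iX_i)\le\prod_{i\in A\setminus B}(1-y_i\mu_i).$$
*This holds in particular for negatively associated outcomes.*

*(c) The smallest temperature that gives logarithmic regret for all outcome laws and all Lipschitz rewards is $K_0$.*

Theorem 2 chooses the reward. The next result fixes the standard additive reward.

**Theorem 3.** *Let $\tau=1$ and $r(S,\theta)=\sum_{i\in S}\theta_i$, without triggering. Suppose that the maximal members of $\mathcal I$ are not the bases of a matroid. Then there are a law of binary outcomes and $c>0$ such that $\mathrm{Reg}(T)\ge T^c$ for all large $T$. The only dependence in this law is a positive correlation between two arms, which can be taken arbitrarily small.*

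For a matroid with additive rewards, it is proved in [7] that CTS has logarithmic regret under every outcome law. By Theorem 3, this property characterizes matroids.

To compare Theorem 1 with [8], suppose that the outcomes are independent and that arms are triggered one at a time, on the basis of outcomes already revealed. The running product of the likelihood ratios is then a martingale. Hence $\Lambda=1$, and we recover the order $\sum_i\log T/(p_i\Delta_i)$. We have not optimized the coefficient of $\log T$ or the constant $C$. The latter can be exponential in $m$, as it is in [7, 8].

### 4.2 Preliminaries for the Proof

Let $N_i(t)$ and $\hat\mu_i(t)$ be the number and the average of the observations of arm $i$ before round $t$. We set $\hat\mu_i(t):=\mu_i$ if $N_i(t)=0$. Let $n_S(t)$ be the number of plays of $S$ before round $t$. We write $\mathrm{KL}$ for relative entropy and $\mathrm{kl}$ for its Bernoulli version.

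Given the history, $\theta_i(t)$ has a law $\pi_{i,t}$ whose density is proportional to $e^{-\varphi_{i,t}}$, where
$$\varphi_{i,t}(x):=N_i(t)\,\mathrm{kl}(\hat\mu_i(t),x)/\tau .$$

Set $\gamma:=\Delta_{\min}/(2m)$, and fix $\varepsilon>0$ with $\varepsilon\le\gamma/(3Lm)$ and $\varepsilon<\min_i\min\{\mu_i,1-\mu_i\}$. We prove both versions of Theorem 1 together, with the following convention.

- In the *general case*, $\bar\Lambda:=\Lambda$ and $W_i:=[\mu_i-\varepsilon,\mu_i+\varepsilon]$.
- In the *monotone case*, $\bar\Lambda:=\Lambda^\downarrow$ and $W_i:=[\mu_i-\varepsilon,1]$.

The letter $C$ denotes finite constants that may depend on the instance and on $\tau$.

For $Z\subseteq\tilde S^*$, let $\theta^Z$ be $\theta$ with its coordinates in $Z$ replaced by those of $\mu$. We say that $\mathcal E_Z(\theta)$ holds if
$$r(S,\theta^Z)\le V(\theta^Z)-\gamma\qquad\text{for every }S\text{ with }Z\not\subseteq\tilde S .$$
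This condition depends only on the coordinates of $\theta$ outside $Z$. Finally, round $t$ is *pessimistic* if the event
$$\mathcal P(t):=\{V(\theta(t))<V(\mu)-\Delta_{\min}/2\}$$
occurs.

### 4.3 Regret Decomposition

Let $U$ be the number of pessimistic rounds over the infinite horizon. Then $\mathrm{Reg}(T)$ is at most the sum of
$$\mathbb E\sum_{t=1}^T\mathbb I\{\neg\mathcal P(t)\}\,\Delta_{S(t)} \tag{2}$$
and
$$\Delta_{\max}\,\mathbb E\min\{U,T\}. \tag{3}$$
Term (2) can be bounded one arm at a time, so dependence does not affect it. Ending a pessimistic period may require several samples to be accurate at once. Dependence therefore enters through the tail of $U$.

### 4.4 Facts and Lemmas

We use Hoeffding's inequality, Pinsker's inequality $\mathrm{kl}(x,y)\ge2(x-y)^2$, and the following two facts.

**Fact 1** (Ville's inequality). *A nonnegative supermartingale started at $1$ ever reaches $y>0$ with probability at most $1/y$.*

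**Fact 2** (Rado–Edmonds [18]). *A nonempty downward closed family is a matroid if and only if the greedy algorithm finds a member of maximum weight for every nonnegative weight vector.*

The first four lemmas give the bound on the expected regret.

**Lemma 1.** *Given the history before round $t$, for all $a\in(0,1]$ and $y>0$:*

*(a) $\mathbb E\,e^{(1-a)\varphi_{i,t}(\theta_i(t))}\le1/a$.*

*(b) $\Pr[|\theta_i(t)-\hat\mu_i(t)|\ge y]\le2e^{-N_i(t)y^2/\tau}$.*

*(c) $\Pr[|\theta_i(t)-\hat\mu_i(t)|\le a]\ge a$.*

**Lemma 2.** *(a) If $V(\theta)<V(\mu)-\Delta_{\min}/2$, there is a nonempty $Z\subseteq\tilde S^*$ such that $\mathcal E_Z(\theta)$ holds and $\|\theta_Z-\mu_Z\|_\infty>\varepsilon$.*

*(b) Suppose that $\mathcal E_Z(\theta)$ holds and $\emptyset\ne J\subseteq Z$. If $\theta_i\in W_i$ for $i\in J$ and $|\theta_i-\mu_i|\le\varepsilon$ for $i\in Z\setminus J$, then every maximizer $S$ of $r(\cdot,\theta)$ has $\tilde S\cap J\ne\emptyset$.*

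**Lemma 3.** *There is $s_0>\tau/\bar\Lambda$ such that for all $x>0$,*
$$\Pr\Big[\exists t,\ \exists B\in\mathcal I:\ \prod_{i\notin\tilde B}\pi_{i,t}(W_i)<x\Big]\le Cx^{s_0}.$$

**Lemma 4.** *There is $s>\tau/\bar\Lambda$ such that $\Pr[U\ge u]\le Cu^{-s}$ for all $u\ge1$.*

The next lemma bounds exploration along almost every run. When $B$ is the unique optimal super arm, define for $S\ne B$
$$d_S:=\inf\Big\{\sum_{i\in\tilde S}p_i^S\,\mathrm{kl}(\mu_i,\theta_i):\ \theta_{\tilde B}=\mu_{\tilde B},\ r(S,\theta)\ge r(B,\mu)\Big\}\in(0,\infty].$$

**Lemma 5.** *Almost surely, $n_S(t)=O(\log t)$ for every suboptimal $S$. If the optimal super arm is unique, then $\limsup_tn_S(t)/\log t\le\tau/d_S$ almost surely.*

The last three lemmas give the lower bounds.

**Lemma 6.** *Let $(Q_S)$ be a second feedback structure that satisfies Assumption 1 with mean vector $q$, where each $Q_S$ has the same support as $P_S$. Suppose that $B$ is uniquely optimal under $q$, that $B$ is suboptimal under $\mu$, and that $Q_B=P_B$. Let $d_S^Q$ be $d_S$ computed for $(Q_S)$. Then the regret under $(P_S)$ satisfies*
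$$\liminf_{T\to\infty}\frac{\log\mathrm{Reg}(T)}{\log T}\ge1-\tau\sum_{S\ne B}\frac{\mathrm{KL}(Q_S\|P_S)}{d_S^Q}.$$

**Lemma 7.** *Let $J=\tilde A\setminus\tilde B$, let $P$ be the marginal of $P_A$ on $J$, and let $1\le\lambda<\lambda(A,B)$. There is a law $Q$ with the same support as $P$ such that*
$$\sum_{i\in J}w_i\,\mathrm{kl}(q_i,\mu_i)>\lambda\,\mathrm{KL}(Q\|P),$$
*where $w_i:=Q(F_i\ne\bot)$ and $q_i:=Q(F_i=1)/w_i$. If $\lambda<\lambda^\downarrow(A,B)$, then $Q$ can be chosen so that this holds with the sum restricted to $\{i:q_i<\mu_i\}$.*

**Lemma 8.** *Under the hypothesis of Theorem 3, there are $x\in(0,1)^m$ and $A,B\in\mathcal I$ such that $|A\setminus B|\ge2$ and $A,B$ are the only maximizers of $\sum_{i\in S}x_i$.*

### 4.5 Main Proof of Theorem 1

#### 4.5.1 Bounding (2)

Suppose that a suboptimal $S$ is played in a round that is not pessimistic. Then $r(S,\theta(t))-r(S,\mu)\ge\Delta_S/2$, so $\Delta_S\le2L\sum_{i\in\tilde S}|\theta_i(t)-\mu_i|$. As in the reverse amortization of [5], we double this inequality and subtract $\Delta_S$. This gives
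$$\Delta_S\le4L\sum_{i\in\tilde S}\big(|\theta_i(t)-\mu_i|-y_i\big)_+,\qquad y_i:=\frac{\Delta_i}{4L\tilde K}. \tag{4}$$

For $y\in(0,1]$, let $O_i(y)$ count the rounds $t\le T$ with $i\in\tilde S(t)$ and $|\theta_i(t)-\mu_i|\ge y$. Put $n:=\lceil4\tau y^{-2}\log T\rceil$. Each such round is of one of three kinds.

- $N_i(t)<n$. Every round with $i\in\tilde S(t)$ reveals arm $i$ with probability at least $p_i$. The expected number of these rounds is thus at most $n/p_i$.
- $N_i(t)\ge n$ and $|\hat\mu_i(t)-\mu_i|\ge y/2$. The probability that this happens for some $t\le T$ is at most $2Te^{-ny^2/2}\le2/T$.
- $N_i(t)\ge n$ and $|\theta_i(t)-\hat\mu_i(t)|\ge y/2$. By Lemma 1(b), this has probability at most $2/T$ in each round.

Hence
$$\mathbb E\,O_i(y)\le\frac n{p_i}+4\le\frac{4\tau\log T+5}{p_iy^2}.$$
By (4), term (2) is at most
$$4L\sum_i\int_{y_i}^\infty\frac{4\tau\log T+5}{p_iy^2}\,dy=\sum_i\frac{16L^2\tilde K(4\tau\log T+5)}{p_i\Delta_i}.$$

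#### 4.5.2 Bounding (3)

Take $s$ from Lemma 4 and fix $0<\kappa<s-\tau/\bar\Lambda$. Then
$$\mathbb E\min\{U,T\}\le C\sum_{u=1}^Tu^{-s}\le C\,T^{(1-\tau/\bar\Lambda-\kappa)_+}.$$
Indeed, the sum is bounded if $s>1$, and otherwise $1-\tau/\bar\Lambda-\kappa>1-s\ge0$.

#### 4.5.3 Summing the Bounds

Adding the two estimates, and absorbing the terms that do not depend on $T$ into $C$, gives the bound on $\mathrm{Reg}(T)$. The almost sure statement is the first part of Lemma 5. ∎

### 4.6 Main Proof of Theorem 2

Choose $A,B$ with $\lambda(A,B)>\lambda$, and take $J,P,Q,w,q$ from Lemma 7. Since $Q$ and $P$ have the same support, $w_i>0$ and $q_i\in(0,1)$. Define the convex function
$$H(\theta):=\sum_{i\in J}w_i\,\mathrm{kl}(q_i,\theta_i).$$
For the monotone statement, choose $A,B$ with $\lambda^\downarrow(A,B)>\lambda$, and keep only the terms of $H$ with $q_i<\mu_i$. In either case there is $\delta>0$ with
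$$H(\mu)-\delta>\lambda\,\mathrm{KL}(Q\|P).$$

Define the reward by
$$r(A,\theta):=\delta+\langle\nabla H(\mu),\theta-\mu\rangle,\qquad r(B,\theta):=0,$$
and $r(S,\theta):=-1$ for all other $S$. The nonzero coordinates of $\nabla H(\mu)$ are $w_i(\mu_i-q_i)/(\mu_i(1-\mu_i))$, and they lie in $\tilde A$. So Assumption 2 holds, and $r$ is monotone in the second case. Under $\mu$, the unique optimal super arm is $A$.

CTS plays only $A$ and $B$, and ties have probability zero. Its choice depends only on the samples of the arms in $J$, and $B$ reveals none of them. We may therefore delete all other base arms and super arms. In the reduced problem, $A$ has feedback law $P$ and $B$ gives no feedback. Let the second feedback structure replace $P$ by $Q$.

By convexity,
$$H(\theta)\ge H(\mu)-\delta+r(A,\theta)\qquad\text{for all }\theta. \tag{5}$$
Since $H(q)=0$, (5) gives $r(A,q)<0$. So $B$ is uniquely optimal under $q$. Inequality (5) also gives $d_A^Q\ge H(\mu)-\delta>\lambda\,\mathrm{KL}(Q\|P)$. By Lemma 6,
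$$\liminf_{T\to\infty}\frac{\log\mathrm{Reg}(T)}{\log T}>1-\frac\tau\lambda.\qquad∎$$

### 4.7 Main Proof of Theorem 3

Take $x,A,B$ from Lemma 8 and put $Z:=A\setminus B$. Let $D^0$ be a law of binary outcomes with mean $x$ whose only dependence is a small positive correlation between two arms of $Z$. Then
$$v_1:=\mathrm{Var}_{D^0}\Big(\sum_{i\in Z}X_i\Big)>v_0:=\sum_{i\in Z}x_i(1-x_i).$$

For $h\in\mathbb R$, let $D^h$ have density proportional to $\exp(h\sum_{i\in Z}X_i)$ with respect to $D^0$. Tilting creates no new dependence and leaves the law of the arms outside $Z$ unchanged. The expected reward of $A$ minus that of $B$ under $D^h$ is $hv_1+O(h^2)$.

Let $h>0$ be small. We apply Lemma 6 with true law $D^{h^2}$ and second law $D^{-h}$, whose mean we call $q$. The unique optimal super arm is $A$ under the first law and $B$ under the second, and the two laws agree on $B$. As $h\to0$, for every $S$,
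$$\mathrm{KL}(Q_S\|P_S)\le\mathrm{KL}(D^{-h}\|D^{h^2})=(1+o(1))\,h^2v_1/2 .$$

For $S\notin\{A,B\}$, the gap under $q$ stays bounded away from zero. By Pinsker's inequality, so does $d_S^Q$. These super arms contribute $O(h^2)$ to the sum in Lemma 6.

Every $\theta$ in the definition of $d_A^Q$ satisfies $\sum_{i\in Z}(\theta_i-q_i)\ge(1-o(1))hv_1$. If $\|\theta_Z-q_Z\|_\infty\ge\sqrt h$, its cost is at least $2h$. Otherwise, Taylor expansion and the Cauchy–Schwarz inequality give
$$\sum_{i\in Z}\mathrm{kl}(q_i,\theta_i)\ge(1-o(1))\sum_{i\in Z}\frac{(\theta_i-q_i)^2}{2x_i(1-x_i)}\ge(1-o(1))\frac{h^2v_1^2}{2v_0}.$$
Hence $d_A^Q\ge(1-o(1))h^2v_1^2/(2v_0)$, and Lemma 6 gives
$$\liminf_{T\to\infty}\frac{\log\mathrm{Reg}(T)}{\log T}\ge1-\frac{v_0}{v_1}-o(1). \tag{6}$$
The right side is positive for small $h$. The correlation of the pair under $D^{h^2}$ tends to its value under $D^0$, which was arbitrarily small. ∎

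### 4.8 Differences from the Analysis in [8]

Lemma 2 is a version of Lemma 2 in [8], which extends Lemma 1 in [7] to triggering sets. We obtain $Z$ from a penalized maximization rather than an iteration, and we add a one-sided form. Counting tries separately from observations also follows [8].

In [7, 8], the expected wait for an accurate sample on $Z$ is bounded by a product of one-arm expectations. This step needs independence. We use a lower bound on the posterior mass that holds at all times (Lemma 3). It comes from a supermartingale, so the arms of $Z$ may be observed in different, adaptively chosen groups.

Lemmas 5–8 have no counterpart in [8]. Lemma 6 uses the change of measure of [1] in the manner of [15]. Lemma 7 adapts the entropy duality for Brascamp–Lieb inequalities [17] to triggered feedback. Lemma 8 is a variant of the characterization of matroid polytopes by their edges [19].

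## 5 EXAMPLES

Let $\xi_i:=F_i-\mu_i$ if $F_i\ne\bot$, and $\xi_i:=0$ otherwise. Then $\ell_i^{z_i}(F_i)=1+c_i\xi_i$ with $c_i=(z_i-\mu_i)/(\mu_i(1-\mu_i))$. Expanding (1) to second order at $c=0$ gives
$$\lambda(A,B)\ge\frac{\mathrm{Var}(\sum_ic_i\xi_i)}{\sum_i\mathrm{Var}(c_i\xi_i)} \tag{7}$$
for every nonzero $c$ supported on $\tilde A\setminus\tilde B$. The same bound holds for $\lambda^\downarrow(A,B)$ when $c\le0$. If the arms in $\tilde A\setminus\tilde B$ are always triggered by $A$, then taking $z=0$ in (1) gives
$$\lambda^\downarrow(A,B)\ge\frac{\sum_{i\in\tilde A\setminus\tilde B}\log(1-\mu_i)}{\log P_A(F_i=0\text{ for all }i\in\tilde A\setminus\tilde B)}. \tag{8}$$

In the examples there are two super arms. The arms of $A$ are fair bits, and $B$ has one separate arm, so $\Lambda=\lambda(A,B)$.

**A triggered pair.** Let two bits have correlation $\rho$, and let each be triggered independently with probability $p$. Then $\Lambda=1+p|\rho|$. The worst-case exponent of untempered CTS is therefore $p|\rho|/(1+p|\rho|)$.

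The lower bound on $\Lambda$ is (7). For the upper bound, let $\lambda=1+p|\rho|$ and write $\ell_i^{z_i}(y)^{1/\lambda}=\alpha_i+\beta_i(2y-1)$ for $y\in\{0,1\}$. This function has $\lambda$-norm one, so the two-point inequality [20] gives $\alpha_i^2+(\lambda-1)\beta_i^2\le1$. The left side of (1) is
$$(1-p+p\alpha_1)(1-p+p\alpha_2)+p^2\rho\beta_1\beta_2 .$$
It is at most one by the Cauchy–Schwarz inequality, because
$$(1-p+p\alpha_i)^2+p^2|\rho|\beta_i^2\le1-p+p\big(\alpha_i^2+(\lambda-1)\beta_i^2\big)\le1 .$$

**Rare common failures.** If $k$ bits are all zero with probability at least $\delta$, then (8) gives $\Lambda^\downarrow\ge k/\log_2(1/\delta)$. With 50 arms and a common failure once in 1024 rounds, the worst-case exponent is at least $4/5$.

**Uncorrelated arms.** The $2^d-1$ nontrivial parities of $d$ fair bits are pairwise independent. Still, (8) gives $\Lambda^\downarrow\ge(2^d-1)/d$. So the covariance matrix does not determine the exponent.

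**Dependence created by triggering.** Let $k$ independent bits be triggered exactly when they are all equal. Assumption 1 holds, and (7) with Hölder's bound gives $\Lambda^\downarrow=\Lambda=k$. Independence of the outcomes is thus not enough when the triggering may depend on outcomes that have not been revealed.

## 6 CONCLUSION

For every unbiased feedback structure, we found the worst-case regret exponent of CTS over Lipschitz rewards and over monotone Lipschitz rewards. This identifies the dependence under which CTS keeps logarithmic regret, and the temperature needed otherwise. We also showed that matroids are the only action families on which CTS with additive rewards tolerates every outcome law. For one prescribed reward function, Theorem 1 and Lemma 6 bound the exponent from both sides, but the bounds need not meet. Finding its exact value for each reward remains open.

## A SUPPLEMENTAL DOCUMENT

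### A.1 Proof of Lemma 1

We use a standard scaling argument for log-concave densities, and drop the indices. The function $\varphi$ is convex, nonnegative, and zero at $\hat\mu$. So the contraction $g(x):=\hat\mu+a(x-\hat\mu)$ satisfies $\varphi(g(x))\le a\varphi(x)$. Therefore
$$\int_0^1e^{-\varphi}\ \ge\int_{g([0,1])}e^{-\varphi}\ \ge\ a\int_0^1e^{-a\varphi}\ \ge\ a\int_0^1e^{-\varphi}.$$
Comparing the first and third expressions gives (a). Comparing the second and fourth gives (c), since $g([0,1])\subseteq[\hat\mu-a,\hat\mu+a]$. Part (b) follows from (a) with $a=1/2$, by Pinsker's and Markov's inequalities. ∎

### A.2 Proof of Lemma 2

(a) Choose $Z\subseteq\tilde S^*$ to maximize $V(\theta^Z)-\gamma|Z|$. The choice $\tilde S^*$ has value at least $V(\mu)-\Delta_{\min}/2>V(\theta)$. So $Z\ne\emptyset$ and $V(\theta^Z)>V(\theta)+\gamma|Z|$. By Assumption 2, $\|\theta_Z-\mu_Z\|_\infty>\gamma/L>\varepsilon$.

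Now let $S$ be a super arm with some $i\in Z\setminus\tilde S$. Its reward does not depend on coordinate $i$. By the maximality of $Z$,
$$r(S,\theta^Z)=r(S,\theta^{Z\setminus\{i\}})\le V(\theta^{Z\setminus\{i\}})\le V(\theta^Z)-\gamma .$$
Thus $\mathcal E_Z(\theta)$ holds.

(b) Suppose first that $\|\theta_Z-\mu_Z\|_\infty\le\varepsilon$. Every reward changes by at most $Lm\varepsilon\le\gamma/3$ between $\theta^Z$ and $\theta$. So every maximizer $S$ at $\theta$ has $Z\subseteq\tilde S$. This proves the general case.

In the monotone case, suppose that a maximizer $S$ has $\tilde S\cap J=\emptyset$. Replace $\theta_i$ by $\min\{\theta_i,\mu_i\}$ for $i\in J$. The reward of $S$ is unchanged and no reward increases, so $S$ is still a maximizer. The new vector satisfies $\mathcal E_Z$ and is within $\varepsilon$ of $\mu$ on $Z$. This contradicts the previous paragraph. ∎

### A.3 Proof of Lemma 3

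For each $i$, choose a finite set $\mathcal Z_i\subset(0,1)$ containing $\mu_i$ such that every $y\in[0,1]$ has some $z\in\mathcal Z_i$ with $\mathrm{kl}(y,z)<\varepsilon^3/16$. In the monotone case, choose $\mathcal Z_i\subset(0,\mu_i]$ and require this only for $y\le\mu_i$. Such sets exist by compactness. Define
$$R_i(t):=\max_{z\in\mathcal Z_i}\prod_{t'<t}\ell_i^z(F_i(t'))=\max_{z\in\mathcal Z_i}e^{N_i(t)[\mathrm{kl}(\hat\mu_i(t),\mu_i)-\mathrm{kl}(\hat\mu_i(t),z)]}\ \ge1 .$$
We claim that
$$\pi_{i,t}(W_i)\ge\frac\varepsilon4\,R_i(t)^{-\beta/\tau},\qquad\beta:=\frac{1-\varepsilon/4}{1-\varepsilon/8}<1. \tag{9}$$

Drop the indices. If $|\hat\mu-\mu|\le\varepsilon/2$, then $\pi(W)\ge\varepsilon/2$ by Lemma 1(c). In the monotone case, the same holds whenever $\hat\mu\ge\mu-\varepsilon/2$.

Next suppose that $\hat\mu<\mu-\varepsilon/2$. For $y\in[\mu-\varepsilon/2,\mu-\varepsilon/4]$, convexity gives
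$$\mathrm{kl}(\hat\mu,y)\le\frac{y-\hat\mu}{\mu-\hat\mu}\,\mathrm{kl}(\hat\mu,\mu)\le(1-\varepsilon/4)\,\mathrm{kl}(\hat\mu,\mu).$$
The posterior density is at least $e^{-\varphi}$, because $\int_0^1e^{-\varphi}\le1$. Hence
$$\pi(W)\ge\frac\varepsilon4\,e^{-(1-\varepsilon/4)N\,\mathrm{kl}(\hat\mu,\mu)/\tau}.$$
Since $\mathrm{kl}(\hat\mu,\mu)\ge\varepsilon^2/2$, the choice of $\mathcal Z$ gives $\log R\ge(1-\varepsilon/8)N\,\mathrm{kl}(\hat\mu,\mu)$. This proves (9) for such $\hat\mu$. The remaining possibility, $\hat\mu>\mu+\varepsilon/2$ in the general case, is symmetric.

For $B\in\mathcal I$ and $z\in\prod_i\mathcal Z_i$, let
$$M_t^{B,z}:=\prod_{t'<t}\ \prod_{i\notin\tilde B}\ell_i^{z_i}(F_i(t'))^{1/\bar\Lambda}.$$
When $S$ is played, the factors with $i\notin\tilde S$ equal one. So (1) for the pair $(S,B)$ shows that $M^{B,z}$ is a nonnegative supermartingale. By (9),
$$\prod_{i\notin\tilde B}\pi_{i,t}(W_i)\ge(\varepsilon/4)^m\Big(\max_zM_t^{B,z}\Big)^{-\beta\bar\Lambda/\tau}.$$
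Fact 1 and a union bound over the finitely many pairs $(B,z)$ prove the lemma with $s_0:=\tau/(\beta\bar\Lambda)$. ∎

### A.4 Proof of Lemma 4

Fix a nonempty $Z\subseteq\tilde S^*$. Call $t$ a *$Z$-round* if $\mathcal E_Z(\theta(t))$ holds. Call it a *failure* if, in addition, $\|\theta_Z(t)-\mu_Z\|_\infty>\varepsilon$. We show that for all large integers $u$,
$$\Pr[\text{one of the $Z$-rounds numbered }u+1,\ldots,2u\text{ is a failure}]\le C\Big(\frac{\log u}u\Big)^{s_0}. \tag{10}$$

This suffices. Summing (10) over $u,2u,4u,\ldots$ shows that more than $u$ failures occur with probability at most $Cu^{-s}$, for any fixed $s\in(\tau/\bar\Lambda,s_0)$. By Lemma 2(a), each pessimistic round is a failure for one of at most $2^m$ sets $Z$.

Below, conditional probabilities in round $t$ are taken given the history and the samples outside $Z$. This information determines whether $t$ is a $Z$-round, and its number if so. The samples in $Z$ remain independent with laws $\pi_{i,t}$.

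**Good histories.** Let $n:=\lceil c_1\log u\rceil$ and $x:=c_2(\log u)/u$. The constants $c_1$ and then $c_2$ are chosen large, and $u$ is large enough that $x<1$. The history before round $t$ is *good* if

- $|\hat\mu_i(t)-\mu_i|\le\varepsilon/2$ for all $i$ with $N_i(t)\ge n$, and
- $\prod_{i\notin\tilde B}\pi_{i,t}(W_i)\ge x$ for all $B\in\mathcal I$.

By Hoeffding's inequality and Lemma 3, the probability that some history is not good is at most
$$2m\sum_{j\ge n}e^{-j\varepsilon^2/2}+Cx^{s_0}\le C\Big(\frac{\log u}u\Big)^{s_0}. \tag{11}$$
After a good history, Lemma 1(b) shows that each $i\in Z$ with $N_i(t)\ge n$ satisfies
$$\Pr[|\theta_i(t)-\mu_i|>\varepsilon]\le2e^{-n\varepsilon^2/(4\tau)}\le u^{-1-s_0}\le\tfrac12 . \tag{12}$$

**Progress.** Let $J_t:=\{i\in Z:N_i(t)<n\}$. A $Z$-round is *eligible* if its history is good and $J_t\ne\emptyset$. It *makes progress* if an arm of $J_t$ is observed. We claim that an eligible round makes progress with conditional probability at least $h:=2^{-m}p^*x$.

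If $J_t$ meets every triggering set, the probability is at least $p^*$. Otherwise $J_t\cap\tilde B=\emptyset$ for some $B$, so $\prod_{i\in J_t}\pi_{i,t}(W_i)\ge x$. With (12), the hypothesis of Lemma 2(b) then holds for $J=J_t$ with probability at least $2^{-m}x$. On that event $\tilde S(t)$ meets $J_t$, and an arm of $J_t$ is observed with probability at least $p^*$. This proves the claim.

Let $e_t$ count the eligible rounds up to $t$, and let $g_t$ count those that make progress. By the claim, $2^{-g_t}(1-h/2)^{-e_t}$ is a supermartingale. Also $g_t\le mn$ for all $t$. Fact 1 gives
$$\Pr[\text{there are at least $u$ eligible rounds}]\le2^{mn}e^{-uh/2}\le u^{-s_0}, \tag{13}$$
where the last step fixes $c_2$.

**Late failures.** Suppose that all histories are good and that there are fewer than $u$ eligible rounds. The sets $J_t$ decrease with $t$, so $J_t=\emptyset$ from the $u$-th $Z$-round on. By (12), a $Z$-round with a good history and $J_t=\emptyset$ fails with conditional probability at most $mu^{-1-s_0}$. A union bound over $u$ such rounds, together with (11) and (13), proves (10). ∎

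### A.5 Proof of Lemma 5

By Lemma 1(a) and the independence of the samples,
$$\Pr\Big[\sum_i\varphi_{i,t}(\theta_i(t))>b\log t\Big]\le a^{-m}t^{-(1-a)b}.$$
For each $b>1$, this is summable in $t$ when $a$ is small. By the Borel–Cantelli lemma, almost surely
$$\limsup_{t\to\infty}\frac1{\log t}\sum_iN_i(t)\,\mathrm{kl}(\hat\mu_i(t),\theta_i(t))\le\tau. \tag{14}$$
By the strong law of large numbers, almost surely every $S$ that is played infinitely often satisfies
$$\liminf_t\frac{N_i(t)}{n_S(t)}\ge p_i^S\quad\text{and}\quad\hat\mu_i(t)\to\mu_i\qquad\text{for all }i\in\tilde S. \tag{15}$$
By Lemma 4, $U<\infty$ almost surely. Fix a run with these three properties.

Let $S$ be suboptimal and played infinitely often, and put $\nu:=\limsup_tn_S(t)/\log t$. The count $n_S$ increases only when $S$ is played. So there is a sequence of rounds in which $S$ is played, along which $n_S(t)/\log t\to\nu$ and $\theta(t)$ converges to some $\theta$.

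Since $U<\infty$, we have $r(S,\theta)\ge V(\mu)-\Delta_{\min}/2>r(S,\mu)$. Thus $\theta_{\tilde S}\ne\mu_{\tilde S}$. By (14), (15) and the lower semicontinuity of $\mathrm{kl}$,
$$\nu\le\frac\tau{\sum_{i\in\tilde S}p_i^S\,\mathrm{kl}(\mu_i,\theta_i)}<\infty. \tag{16}$$
This proves the first statement.

If $B$ is uniquely optimal, it follows that $n_B(t)/t\to1$. Then (14) and (15) force $\theta_i(t)\to\mu_i$ for all $i\in\tilde B$. So the limit $\theta$ above has $\theta_{\tilde B}=\mu_{\tilde B}$ and $r(S,\theta)\ge r(B,\theta)=r(B,\mu)$. The denominator in (16) is therefore at least $d_S$. ∎

### A.6 Proof of Lemma 6

Write $\mathbb P$ and $\mathbb Q$ for the laws of a run under the two feedback structures. The algorithm is the same under both, so the log-likelihood ratio of the first $T$ rounds is
$$G_T=\sum_{t\le T}\log\frac{Q_{S(t)}(F(t))}{P_{S(t)}(F(t))}.$$
Plays of $B$ contribute zero. Under $\mathbb Q$, the contributions of the successive plays of $S$ are i.i.d. with mean $\mathrm{KL}(Q_S\|P_S)$. The strong law and Lemma 5, applied to $(Q_S)$, show that $\mathbb Q$-almost surely
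$$\limsup_T\frac{G_T}{\log T}\le c:=\tau\sum_{S\ne B}\frac{\mathrm{KL}(Q_S\|P_S)}{d_S^Q}\qquad\text{and}\qquad\frac{n_B(T)}T\to1 .$$

For $\eta>0$, let $\mathcal G_T:=\{n_B(T)\ge T/2,\ G_T\le(c+\eta)\log T\}$. Then $\mathbb Q(\mathcal G_T)\to1$, and
$$\mathrm{Reg}(T)\ge\frac{\Delta_BT}2\,\mathbb P(\mathcal G_T)\ge\frac{\Delta_B}2\,T^{1-c-\eta}\,\mathbb Q(\mathcal G_T).$$
Since $\eta$ is arbitrary, the lemma follows. ∎

### A.7 Proof of Lemma 7

Choose $z$ that violates (1), with $z\le\mu$ in the one-sided case. By continuity, we may take all $z_i\in(0,1)$. Let $\Gamma>1$ be the left side of (1), and define
$$Q(F):=\Gamma^{-1}P(F)\prod_{i\in J}\ell_i^{z_i}(F_i)^{1/\lambda}.$$
This law has the same support as $P$, and
$$\lambda\,\mathrm{KL}(Q\|P)+\lambda\log\Gamma=\sum_{i\in J}\mathbb E_Q\log\ell_i^{z_i}(F_i)=\sum_{i\in J}w_i\big[\mathrm{kl}(q_i,\mu_i)-\mathrm{kl}(q_i,z_i)\big].$$
Each bracket is at most $\mathrm{kl}(q_i,\mu_i)$, and it is nonpositive when $z_i\le\mu_i\le q_i$. Since $\log\Gamma>0$, both statements follow. ∎

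### A.8 Proof of Lemma 8

Weights can be rescaled, so it suffices to find $x\in(0,\infty)^m$. Suppose that there is none. Two distinct maximizers of a positive weight vector cannot contain one another. So whenever a positive $x$ has exactly two maximizers, they differ by a single exchange, and two coordinates of $x$ are equal.

Fix an ordering of the arms, and let $\mathcal C$ be the open convex cone of positive vectors that strictly decrease in this order. No point of $\mathcal C$ has exactly two maximizers. Three distinct $0/1$ vectors are affinely independent. Hence the points at which three members of $\mathcal I$ have equal weight lie in finitely many subspaces of codimension two. Removing these subspaces leaves a connected dense subset of $\mathcal C$. On this subset the maximizer is unique and locally constant, so it is constant.

The weights $2^{-1},2^{-2},\ldots,2^{-m}$ identify this maximizer as the lexicographically largest member of $\mathcal I$. That member is the output of the greedy algorithm on the downward closure of $\mathcal I$. By continuity, it is optimal on the closure of $\mathcal C$. The ordering was arbitrary, so by Fact 2 the downward closure is a matroid. Its bases are the maximal members of $\mathcal I$, which is a contradiction. ∎

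### A.9 Proof of Corollary 1

The first two statements follow from Theorems 1 and 2.

(a) In the notation of Section 5, condition (1) with $\lambda=1$ says that the multilinear polynomial
$$\Phi(c):=\mathbb E\prod_{i\in A\setminus B}(1+c_i\xi_i)$$
is at most one on a box with the origin in its interior. The average of $\Phi$ over all sign changes of $c$ is $\Phi(0)=1$. So the condition holds exactly when $\Phi\equiv1$, that is, when $\mathbb E\prod_{i\in Z}\xi_i=0$ for all nonempty $Z\subseteq A\setminus B$. For bits, this is mutual independence.

(b) On $\{0,1\}$, the functions $\ell_i^z$ with $z\le\mu_i$ are exactly the functions $F_i\mapsto(1-y_iF_i)/(1-y_i\mu_i)$ with $y_i\in[0,1]$. The rounding coins are independent, so $\mathbb E\prod_i(1-y_iF_i)=\mathbb E\prod_i(1-y_iX_i)$. This gives the equivalence. Under negative association, the expectation of a product of nonnegative nonincreasing functions of distinct coordinates is at most the product of their expectations [21].

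(c) We always have $\Lambda\le K_0$. When all outcomes are copies of one fair bit, (7) gives equality. ∎
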